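# Tight Verification Bounds for Obviously Strategyproof Public Projects

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferraioli and Ventre proved that an $\varepsilon$-obviously strategyproof ($\varepsilon$-OSP) mechanism for the two-type public project problem can be forced to verify $n-o(n)$ of its $n$ agents. We strengthen this theorem in three ways, for $\varepsilon<1$ and for mechanisms that use no transfers except fines and may choose whom to verify at the end of the play.

First, we find the exact optimum for every $n$ and every threshold $c$. Second, when $c$ and $n-c$ both grow, we find its leading constant for every error probability below $1/2$. Both results have counterparts for mechanisms with bounded fines that are $\varepsilon$-OSP only in expectation. Third, we show that approximation does not avoid linear verification. If each agent supports at most one of $m$ projects, and $m$ and $n$ are large enough in terms of $\alpha$, then $\Theta(\alpha^2\sqrt{\log(2/\alpha)}\,n)$ verified agents in expectation are necessary and sufficient for an $\varepsilon$-OSP mechanism to obtain an $\alpha$ fraction of the optimal welfare.

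## 1 Introduction

How many people must a designer be ready to check before honesty becomes obviously the best policy? A mechanism is *obviously strategyproof* (OSP) if, whenever an agent could first deviate, her worst truthful outcome is no worse than her best outcome from deviating [Li, 2017]. This is a demanding requirement for collective decisions: even majority voting between two alternatives fails it [Bade and Gonczarowski, 2017].

Ferraioli and Ventre [2018] proposed to restore OSP by verifying agents and fining liars. Their main theorem (Theorem 8) concerns a project that should be built when at least $c$ agents value it at $1$ rather than at a small $\delta>0$. For a threshold $c\approx\sqrt n$, it states that every $\varepsilon$-OSP mechanism verifies $n-o(n)$ agents in expectation on some instance. They extend the statement to mechanisms whose error vanishes as $n$ grows. This leaves three possible ways around the bound: a constant probability of error, their weaker notion of OSP *in expectation*, and approximation of the welfare.

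For ordinary truthfulness, approximation makes a large difference. With $m$ outcomes, Fotakis et al. [2016] obtain nearly truthful, nearly optimal mechanisms that verify $O(\log m)$ agents, and they prove an $\Omega(\log m)$ bound for truthful constant-factor approximations. They also obtain a linear bound, but in a model without fines and under scale-invariance and anonymity axioms. Other related work studies costly verification in collective decisions under standard incentive constraints [Erlanson and Kleiner, 2020], and OSP mechanisms in which agents are bound by their declarations [Kyropoulou and Ventre, 2025]. We know of no earlier improvement of the theorem of Ferraioli and Ventre.

**Our contribution.** We first replace the estimate $n-o(n)$ by an exact formula. For $\varepsilon<1$, with the verified agents chosen at the end of the play, the optimal worst-case expected number of verified agents is
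$$\frac{(c-1)(n-c)}{c+1}+c\cdot\mathbf 1[\varepsilon<\delta].$$
We also find the exact number of inspections needed with bounded fines, and show that OSP in expectation does not reduce it (Theorem 2).

We then allow an error probability $\eta<1/2$, assuming $\min\{c,n-c\}\to\infty$ (Theorem 4). If moreover $c=o(n)$, the optimum for $\varepsilon$-OSP mechanisms is $(1-2\eta+o(1))n$ verified agents. For $\varepsilon$-OSP in expectation with fine $F\ge1$, it is $(\max\{0,1-2\eta-\varepsilon\}+o(1))n/F$ inspections.

Finally, we consider choosing one of $m$ projects when each agent supports at most one. Here the optimal rule is strategyproof without any verification. Nevertheless, for $m$ and $n$ large enough in terms of $\alpha$, an $\alpha$-approximate $\varepsilon$-OSP mechanism must verify $\Omega(\alpha^2\sqrt{\log(2/\alpha)}\,n)$ agents, however large the fines. A mixture of sampling mechanisms matches this bound (Theorem 6). The required fraction of agents tends to one as $\alpha\to1$. With bounded fines, a linear bound also holds for $\varepsilon$-OSP in expectation when $\varepsilon<\alpha^2/4$ (Theorem 7).

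## 2 Preliminaries

There are $n$ agents and finitely many outcomes and types. An agent of type $t$ has value $t(o)\in[0,1]$ for outcome $o$. A *mechanism* $\mathcal M$ is a finite extensive game form with perfect recall, together with a *signalling strategy* $\mathbf S_i(t)$ for each agent $i$ and type $t$. Information may be imperfect, and chance moves may be hidden. We write $\omega$ for a realization of all chance moves, and discard realizations of probability zero.

Throughout, $\varepsilon\in[0,1)$, $a^+=\max\{a,0\}$, and $(a)_k=a(a-1)\cdots(a-k+1)$.

**Verification and fines.** Each terminal history specifies an outcome and, for each agent $i$, a probability $q_i$ of inspecting her. An inspected agent who has departed from her signalling strategy pays a fine $F\ge1$. Her utility is thus $t(o)-Fq_i$ if she has lied, and $t(o)$ otherwise. The set of *verified* agents is $V=\{i:q_i>0\}$. We measure
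$$\operatorname{ver}(\mathcal M)=\max_{\mathbf t}E\,|V|,\qquad \operatorname{insp}(\mathcal M)=\max_{\mathbf t}E\sum_i q_i,$$
where agents play the signalling strategies of the profile $\mathbf t$. These correspond to the measures used by Ferraioli and Ventre [2018] in their partial and full verification models, respectively.

As their definition permits, $V$ may depend on all declarations. Our lower bounds therefore also cover mechanisms that choose $V$ earlier. They cover faulty inspections and smaller fines too, since these only help liars.

**Obvious strategyproofness.** Suppose that $\mathbf S_i(t)$ and another strategy $S'$ prescribe different actions at an information set $I$. A pair $(S_{-i},\omega)$ is a *witness* if both strategies reach $I$ against it. The mechanism is *$\varepsilon$-OSP* if, for all such $i,t,S',I$, the utility of $\mathbf S_i(t)$ at any witness is at least the utility of $S'$ at any witness, minus $\varepsilon$.

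For *$\varepsilon$-OSP in expectation*, we first average each utility over $\omega$, conditioned on $(S_{-i},\omega)$ being a witness. The same inequality must then hold for any two choices of $S_{-i}$ that occur in witnesses. Every $\varepsilon$-OSP mechanism is $\varepsilon$-OSP in expectation. OSP means $0$-OSP.

**Binary restrictions.** In all our lower bounds, $n'$ *free* agents have two possible types, labelled $0$ and $1$, and the types of the other agents are frozen. Type $1$ is common to all free agents and values each outcome at $0$ or $1$. We write $g$ for its value for the outcome of the play. A profile is a vector $x\in\{0,1\}^{n'}$, and its *weight* is its number of ones.

Agent $i$ is *queried* at the first history of the play, if any, at which $\mathbf S_i(0)$ and $\mathbf S_i(1)$ differ. Her *answer* is $x_i$. For fixed $\omega$, the previous answers determine the next query or the terminal history, so the mechanism is a decision tree. Let $K$ and $Z$ be the numbers of 1-answers and 0-answers in a play.

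Append the labels of the unqueried agents, in index order, to the answers. We call the result the *completed sequence*. For fixed $\omega$, this defines a weight-preserving bijection of $\{0,1\}^{n'}$. Hence, if $x$ is uniform of weight $w$, so is the completed sequence. A given prefix with $k$ ones and $z$ zeros then has probability
$$P_w(k,z)=\frac{(w)_k\,(n'-w)_z}{(n')_{k+z}}.\tag{1}$$
We write $E_w$ for expectation over such an $x$ and over $\omega$. We let $Z_k$ be the number of zeros before the $k$-th one of the completed sequence, with $Z_0=0$.

Let $\chi_I$ indicate that agent $i$ is queried at her information set $I$. It depends only on $\omega$ and $x_{-i}$. The *guarantee* of $I$, and of any query made there, is
$$L(I)=\min_y E_\omega[\,g\mid\chi_I=1\,].$$
The minimum is over profiles $y$ with $y_i=1$ on which $\chi_I=1$ has positive probability. We write $\sum_0L$ and $\sum_1L$ for the sums of the guarantees over the 0-answers and the 1-answers of a play.

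**Lemma 1.** *Fix a profile $x$, and take expectations over $\omega$.*

*(a) Every mechanism satisfies $E[\sum_1L]\le E[gK]$.*

*(b) If the mechanism is $\varepsilon$-OSP in expectation, $x_i=0$, and $i$ can be queried at $I$, then $F\,E[q_i\chi_I]\ge E[(g-L(I)-\varepsilon)\chi_I]$.*

*(c) If the mechanism is $\varepsilon$-OSP, then $g\,\mathbf 1[i\in V]\ge g-L(I)$ in every play in which $i$ answers $0$ at $I$.*

*Proof.* If $x_i=1$, then $E[g\chi_I]\ge L(I)E[\chi_I]$ by definition. Summing over these agents and their information sets gives (a).

Now consider an agent of type $1$ who deviates to $\mathbf S_i(0)$. By perfect recall, two strategies cannot both reach $I$ after taking different actions earlier. So, when the others signal their types, the witnesses are exactly the pairs with $\chi_I=1$. Comparing the lie against $x_{-i}$ with truthful play at the profile attaining $L(I)$ gives (b).

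Part (c) is immediate if $g=0$ or $L(I)=1$. Otherwise truthful play has utility $0$ at some witness, while the lie has utility $1-Fq_i$. Thus $1-Fq_i\le\varepsilon<1$, and $i\in V$. ∎

Part (c) follows the idea of Lemma 5 of Ferraioli and Ventre [2018]. Parts (a) and (b) let us keep track of guarantees that hold only with some probability.

## 3 A single public project

Fix an integer $1\le c\le n$ and $\delta\in(0,1)$. Each agent values the project at $1$ or $\delta$, and has value $0$ if it is not built. The *public project function* builds it exactly when at least $c$ agents have type $1$. This is a binary restriction with $n'=n$, in which label $0$ stands for type $\delta$ and $g$ indicates that the project is built.

**The exact optimum.** We begin with mechanisms that never err.

**Theorem 2.** *Let $A=(c-1)(n-c)/(c+1)$. Among mechanisms that implement the public project function:*

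*(a) the minimum of $\operatorname{ver}$ over $\varepsilon$-OSP mechanisms is $A+c\,\mathbf 1[\varepsilon<\delta]$;*

*(b) the minimum of $\operatorname{insp}$ over mechanisms that are $\varepsilon$-OSP in expectation is $\big((1-\varepsilon)A+(\delta-\varepsilon)^+c\big)/F$.*

*A single $\varepsilon$-OSP mechanism attains both minima.*

The next lemma handles the agents who report $1$. It does not assume that the mechanism is correct.

**Lemma 3.** *Let $x_i=1$, let $x'$ be $x$ with $x_i$ changed to $0$, and let $d=E_\omega[g(x)-g(x')]$. If the mechanism is $\varepsilon$-OSP in expectation, then $F\,E_\omega[q_i(x)]\ge\delta d-\varepsilon$. If it is $\varepsilon$-OSP and $\varepsilon<\delta$, then $\Pr_\omega[i\in V(x)]\ge d$.*

*Proof.* Consider an agent of type $\delta$ who signals $1$, with the others signalling $x_{-i}$ on both sides of her incentive constraint. For each $I$ we obtain
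$$F\,E[q_i(x)\chi_I]\ge\delta\,E[(g(x)-g(x'))\chi_I]-\varepsilon E[\chi_I].$$
The two plays coincide when $i$ is not queried, so summing over $I$ proves the first claim. For the second, whenever $g(x)=1$ and $g(x')=0$, the constraint for that $\omega$ gives $Fq_i(x)\ge\delta-\varepsilon>0$. ∎

The hard distribution and the random order in the following proof are those of Ferraioli and Ventre [2018].

*Proof of Theorem 2.* Let $x$ be uniform of weight $c$. Every play has $K=c$. Otherwise, changing all unqueried labels to $0$ would give a profile of weight below $c$ on which the project is built.

Consider a 0-answer of agent $i$ preceded by at most $c-2$ ones. Let $y$ have these ones, a one at $i$, and zeros elsewhere. With the same $\omega$, the profile $y$ reaches the same query. The project is never built on $y$, so the query has guarantee $0$.

There are $Z_{c-1}$ such answers. In a uniform sequence of weight $w\ge c$, the ones split the zeros into $w+1$ exchangeable gaps. Therefore
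$$E_w[Z_{c-1}]=\frac{(c-1)(n-w)}{w+1},\tag{2}$$
which equals $A$ for $w=c$. Apply Lemma 1(b,c) at the information sets of guarantee $0$. The agents of type $\delta$ contribute at least $A$ in case (a), and at least $(1-\varepsilon)A/F$ in case (b). Lemma 3, with $d=1$, gives the stated contributions of the $c$ agents of type $1$.

For the upper bound, ask the agents for their types publicly, in uniformly random order. Stop and build at the $c$-th report of $1$. If this never occurs, do not build and verify nobody. If the project is built, set:

- $q_i=(1-\varepsilon)/F$ for each report of $\delta$ preceded by at most $c-2$ reports of $1$;
- $q_i=(\delta-\varepsilon)^+/F$ for each report of $1$;
- $q_i=0$ for everyone else.

An agent of type $1$ who is asked after $c-1$ reports of $1$ gets utility $1$ by telling the truth. Every other lie yields at most $\varepsilon$, whereas the truth yields at least $0$. So the mechanism is $\varepsilon$-OSP. Since (2) is nonincreasing in $w$, both costs are as claimed. ∎

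Thus the bound $n-o(n)$ holds exactly when $c\to\infty$ if $\varepsilon<\delta$, and exactly when $c\to\infty$ and $c=o(n)$ if $\varepsilon\ge\delta$. In the latter case the optimum is $A=n+3-(c+1)-2(n+1)/(c+1)$, whose maximum over $c$ is $n-2\sqrt{2n}+O(1)$.

Lemma 5 of Ferraioli and Ventre [2018] also counts agents in plays where the project is not built, and reports of $1$ when $\varepsilon\ge\delta$. The mechanism above shows that neither need be verified when $V$ is chosen at the end of the play. We do not rely on that lemma.

**Mechanisms that err.** A mechanism has *error $\eta$* if, on every profile, it agrees with the public project function with probability at least $1-\eta$.

**Theorem 4.** *Let $\eta\in[0,1/2)$ and $\Delta=1-2\eta$. Among mechanisms with error $\eta$, as $\min\{c,n-c\}\to\infty$:*

*(a) the minimum of $\operatorname{ver}$ over $\varepsilon$-OSP mechanisms is*
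$$(\Delta+o(1))(n-c)+\Delta c\,\mathbf 1[\varepsilon<\delta];$$

*(b) the minimum of $\operatorname{insp}$ over mechanisms that are $\varepsilon$-OSP in expectation is*
$$\frac{\big((\Delta-\varepsilon)^++o(1)\big)(n-c)+(\delta\Delta-\varepsilon)^+c}{F}.$$

A mechanism that may err can offer positive guarantees early in the play. However, it must honour them on profiles of weight $c-1$ as well. The next lemma quantifies this.

**Lemma 5.** *Let $\nu=n-c$. As $\min\{c,\nu\}\to\infty$, uniformly over all mechanisms,*
$$E_c\Big[gZ-\sum\nolimits_0L\Big]\ge\big(E_c[g]-E_{c-1}[g]-o(1)\big)\,\nu .$$

*Proof.* Fix $\gamma\in(0,1/2)$. We write $\lesssim$ for inequality up to an additive $O(\gamma)+o(1)$, with an absolute constant in the $O(\gamma)$. A prefix with $k$ ones and $z$ zeros is *balanced* if $|k/c-z/\nu|\le\gamma^2$. It is *good* if, in addition, $z\le(1-\gamma)\nu$.

For both weights $c$ and $c-1$, all prefixes of the completed sequence are balanced with probability $1-o(1)$. To see this, generate the sequence by giving its symbols independent uniform times in $[0,1]$. Then apply the Glivenko–Cantelli theorem separately to the ones and to the zeros.

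At a good prefix, $\xi=(1-z/\nu)/(1-k/c)$ is at most $1/(1-\gamma)$. Moreover, $c-k$ and $\nu-z$ tend to infinity uniformly. By (1),
$$\frac{P_c(k,z)}{P_{c-1}(k,z)}=\frac{c}{c-k}\cdot\frac{\nu+1-z}{\nu+1}=(1+o(1))\,\xi,\tag{3}$$
$$\frac{P_c(k,z+1)}{P_{c-1}(k+1,z)}=\frac{c\,(\nu+1-z)(\nu-z)}{(\nu+1)(c-k)(c-k-1)}=(1+o(1))\,\xi^2\,\frac{\nu}{c}.\tag{4}$$

At weight $c$, the expected number of 0-answers following a prefix that is not good is at most $\gamma\nu+o(\nu)$. For each $\omega$ and each query with a good prefix, (4) compares a 0-answer at weight $c$ with a 1-answer to the same query at weight $c-1$. Using Lemma 1(a), and then balance, we get
$$\frac1\nu E_c\Big[\sum\nolimits_0L\Big]\lesssim\frac1cE_{c-1}\Big[\sum\nolimits_1L\Big]\le E_{c-1}[gK/c]\lesssim E_{c-1}[gZ/\nu].\tag{5}$$

Next, leaves whose answer sequence is not good contribute at most $\gamma+o(1)$ to $E_c[g(1-Z/\nu)]$. Apply (3) to the other leaves. Since $1-Z/\nu\ge-1/\nu$ at weight $c-1$, this yields
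$$E_c[g(1-Z/\nu)]\lesssim E_{c-1}[g(1-Z/\nu)].\tag{6}$$
Adding (5) and (6) gives $E_c[g]-E_{c-1}[g]\lesssim E_c[gZ-\sum_0L]/\nu$. The lemma follows because $\gamma$ is arbitrary. ∎

*Proof of Theorem 4.* Let $x$ be uniform of weight $c$. The error bound gives $E_c[g]-E_{c-1}[g]\ge\Delta$.

In case (a), Lemmas 1(c) and 5 show that at least $(\Delta-o(1))\nu$ agents of type $\delta$ are verified in expectation. In case (b), sum Lemma 1(b) over these agents and their information sets, and use Lemma 5 and $Z\le\nu$. Their expected number of inspections is at least $(\Delta-\varepsilon-o(1))\nu/F$, and it is also nonnegative. In both cases Lemma 3, with $d\ge\Delta$, gives the term for the agents of type $1$.

For the upper bound in (a), build outright with probability $\eta$, refuse outright with probability $\eta$, and otherwise run the mechanism of Theorem 2.

For (b), question the agents as in Theorem 2 to reach a provisional decision. If it is to build, inspect each report of $\delta$ with probability $(\Delta-\varepsilon)^+/F$, and each report of $1$ with probability $(\delta\Delta-\varepsilon)^+/F$. There are at most $\nu$ reports of the first kind and exactly $c$ of the second. If it is not to build, inspect nobody. Finally, reverse the decision with probability $\eta$, independently of everything else.

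A truthful agent of type $t\in\{\delta,1\}$ has expected utility at least $t\eta$. A liar has at most
$$\max\{t\eta,\ t(1-\eta)-(t\Delta-\varepsilon)^+\}\le t\eta+\varepsilon.$$
So the mechanism is $\varepsilon$-OSP in expectation. ∎

## 4 Approximate welfare with several projects

In the *project selection problem*, one of $m$ projects must be chosen. Each agent either *supports* one project, valuing it at $1$ and the others at $0$, or values all projects at $0$. The welfare of a project is its number of supporters. A mechanism is *$\alpha$-approximate* if, on every profile, its expected welfare is at least $\alpha$ times the maximum.

Plurality with fixed tie-breaking is optimal and strategyproof without verification. The costs below are therefore due entirely to obviousness.

**Theorem 6.** *There is an absolute constant $C$ such that the following hold for every $\alpha\in(0,1]$.*

*(a) If $m$ and $n$ are large enough in terms of $\alpha$, every $\alpha$-approximate $\varepsilon$-OSP mechanism has*
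$$\operatorname{ver}(\mathcal M)\ge\tfrac1{2000}\,\alpha^2\sqrt{\log_2(2/\alpha)}\;n.$$

*(b) For all $m$ and $n$, some $\alpha$-approximate OSP mechanism has $\operatorname{ver}(\mathcal M)\le C\alpha^2\sqrt{\log_2(2/\alpha)}\;n$.*

Our second bound is better for large $\alpha$, and also covers OSP in expectation.

**Theorem 7.** *Let $\alpha\in(0,1]$, $\zeta>0$ and $\beta=1-\sqrt{1-\alpha}\ge\alpha/2$. Let $m$ and $n$ be large enough in terms of $\alpha$ and $\zeta$, and let $\mathcal M$ be $\alpha$-approximate. If $\mathcal M$ is $\varepsilon$-OSP, then $\operatorname{ver}(\mathcal M)\ge(\beta^2-\zeta)n$. If it is $\varepsilon$-OSP in expectation, then $\operatorname{insp}(\mathcal M)\ge(\beta^2-\varepsilon-\zeta)n/F$.*

**Hiding good projects among worse ones.** Fix integers $r_0>\dots>r_H\ge1$ and $N_0,\dots,N_H\ge1$. Let $m\ge\sum_\ell N_\ell$ and $n\ge\sum_\ell N_\ell r_\ell$. Consider the profiles in which only the first $\sum_\ell N_\ell$ projects have supporters and, for each $\ell$, exactly $N_\ell$ of them have $r_\ell$ supporters. These $N_\ell$ projects form *layer $\ell$*.

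Draw such a profile uniformly, and let $\pi_\ell$ be the probability that the chosen project lies in layer $\ell$. An $\alpha$-approximate mechanism satisfies
$$\sum_\ell\pi_\ell r_\ell\ge\alpha r_0.\tag{7}$$

As in the lower bound of Fotakis et al. [2016], we study one project while freezing the supporters of the others. Until the mechanism has found many of its supporters, it cannot tell this project from the far more numerous projects of the next layer. It therefore cannot afford to guarantee it.

**Lemma 8.** *Fix $\ell<H$, an integer $1\le k\le r_{\ell+1}$, and $\tau\in(0,1)$. Put*
$$\rho=\frac{(r_\ell)_k}{(r_{\ell+1})_k},\qquad\theta=\frac{\rho\,r_0N_\ell}{N_{\ell+1}},\qquad\lambda=N_\ell\Pr[\operatorname{Bin}(r_\ell,\tau)\ge k].$$
*As $n\to\infty$, the following hold uniformly over $m$ and over mechanisms.*

*(a) If the mechanism is $\varepsilon$-OSP, then*
$$E\big[|V|\cdot\mathbf 1[\text{the chosen project is in layer }\ell]\big]\ge(\tau\pi_\ell-\lambda-2\theta-o(1))\,n.$$

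*(b) If it is $\varepsilon$-OSP in expectation and $N_\ell=1$, then*
$$F\,E\sum_iq_i\ge(\tau\pi_\ell-\lambda-\theta-2\sqrt\theta-\varepsilon-o(1))\,n.$$

*Proof.* Let $w=r_\ell$ and $u=r_{\ell+1}$. Mark a uniformly random project $j$ of layer $\ell$, and freeze the supporters of all other projects. Each of the remaining $n'=n-O(1)$ agents supports either $j$ (label $1$) or nothing (label $0$). This is a binary restriction in which $g$ indicates that $j$ is chosen, and its profile is uniform of weight $w$. Below, $E_w$ and $E_u$ also average over $j$ and the frozen agents.

Clearly $E_w[g]=\pi_\ell/N_\ell$. Suppose that the free agents receive a uniform profile of weight $u$ instead. The joint law of the full profile and $j$ is still invariant under permutations of the agents and of the projects in use. These permutations act transitively on the possible pairs. So, given the full profile, $j$ is uniform among the $N_{\ell+1}+1$ projects with $u$ supporters. Hence $E_u[g]\le1/N_{\ell+1}$.

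For $k'\le k$ we have $(w)_{k'}\le\rho\,(u)_{k'}$. Also $(n'-w)_z\le(n'-u)_z$. Thus (1) gives, for $k'<k$,
$$P_w(k',z)\le\rho P_u(k',z),\qquad P_w(k',z+1)\le n\rho\,P_u(k'+1,z).\tag{8}$$

Let $Q$ be the set of 0-answers in the play that are preceded by fewer than $k$ ones. The second inequality in (8) and Lemma 1(a) give
$$E_w\Big[\sum\nolimits_QL\Big]\le n\rho\,E_u\Big[\sum\nolimits_1L\Big]\le n\rho u\,E_u[g]\le\frac{\theta n}{N_\ell}.\tag{9}$$

We have $|Q|=Z_k$ unless $K<k$. By the first inequality in (8), the event that $g=1$ and $K<k$ has probability at most $\rho E_u[g]\le\theta/N_\ell$ at weight $w$. The positions of the $w$ ones, divided by $n$, converge in law to a sample of $w$ independent uniform points of $[0,1]$. So $\Pr[Z_k<\tau n]\to\lambda/N_\ell$, and
$$E_w[g|Q|]\ge\tau n\big(E_w[g]-\Pr[Z_k<\tau n]\big)-\frac{\theta n}{N_\ell}\ge\frac{(\tau\pi_\ell-\lambda-\theta-o(1))\,n}{N_\ell}.\tag{10}$$

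The left side of (a) equals $N_\ell E_w[g|V|]$. By Lemma 1(c), $g|V|\ge g|Q|-\sum_QL$. So (9) and (10) prove (a).

For (b), sum Lemma 1(b) over the information sets with $L(I)\le\sqrt\theta$. By (9), the expected number of answers in $Q$ with a larger guarantee is at most $\sqrt\theta\,n$. Therefore
$$F\,E\sum_iq_i\ge E_w[g|Q|]-\sqrt\theta\,n-(\sqrt\theta+\varepsilon)n,$$
and (10) completes the proof. ∎

*Proof of Theorem 7.* By continuity of $\beta$ we may assume $\alpha<1$. Take $H=1$, $N_0=1$ and $r_1=k=\lfloor\beta r_0\rfloor$. By (7), $\pi_0\ge(\alpha-\beta)/(1-\beta)=\beta$.

Choose $\tau\in(0,\beta)$ with $\beta-\tau<\zeta/4$. By the law of large numbers, $\lambda<\zeta/4$ for large $r_0$. Then choose $N_1$ so large that $2\theta+2\sqrt\theta<\zeta/4$. Both claims follow from Lemma 8 with $\ell=0$. ∎

The additional factor in Theorem 6 comes from using many layers.

*Proof of Theorem 6(a).* Let $H=\lceil\log_2(2/\alpha)\rceil$ and let $B$ be a large integer. Set $r_\ell=2^{H-\ell}B$, $b=B\sqrt H/16$ and $N_0=1$. For $\ell<H$, set
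$$k_\ell=\Big\lfloor\frac b{\sqrt{\ell+1}}\Big\rfloor,\qquad\tau_\ell=\frac{2^{-\ell}b}{16r_0}=\frac{2^{-\ell-H}\sqrt H}{256},\qquad N_{\ell+1}=\lceil B^2\rho_\ell\rceil N_\ell .$$
Here $\rho_\ell,\theta_\ell,\lambda_\ell$ denote the quantities of Lemma 8 for layer $\ell$. We show that $\theta_\ell$ and $\lambda_\ell$ vanish as $B\to\infty$ with $H$ fixed. The first claim is immediate, since $\theta_\ell\le2^H/B$.

With $d=H-\ell-1$, we have $H/(\ell+1)\le1+d\le2^d$. Hence $k_\ell/r_{\ell+1}\le2^{-d/2}/16$, and these ratios sum to less than $1/4$. Each of the $k_\ell$ factors of $\rho_\ell$ is at most $2(1+k_\ell/r_{\ell+1})$. It follows that
$$\log_2\rho_\ell\le k_\ell+\tfrac32\,b\,k_\ell/r_{\ell+1}.$$
Write $y=\sqrt{\ell+1}$. Since $\sum_{i=1}^{\ell}i^{-1/2}\le2y-1$, for large $B$ we obtain
$$\log_2N_\ell\le b(2y-1)+\tfrac38b+O(\log B)\le b\big(2y-\tfrac12\big).$$

Now use $\Pr[\operatorname{Bin}(r,\tau)\ge k]\le(er\tau/k)^k$, together with $r_\ell\tau_\ell=4^{-\ell}b/16$ and $b/k_\ell\to y$. This gives
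$$\limsup_{B\to\infty}\lambda_\ell^{1/k_\ell}\le2^{2y^2-y/2}\cdot\frac{e\,4^{-\ell}y}{16}=\frac e4\,y\,2^{-y/2}\le\frac1{2\ln2}<1.$$
As $k_\ell\to\infty$, we conclude that $\lambda_\ell\to0$.

Finally, $\alpha/4<2^{-H}\le\alpha/2$, so (7) yields
$$\sum_{\ell<H}\tau_\ell\pi_\ell\ge\frac{\sqrt H}{256}\,2^{-H}\big(\alpha-2^{-H}\big)\ge\frac{3\alpha^2\sqrt H}{4096}.$$
Sum Lemma 8(a) over $\ell<H$. Since $3/4096>1/2000$, the claim follows by taking first $B$ and then $n$ large enough. ∎

**A matching mechanism.** We combine two simple mechanisms.

- *Dictator* asks the agents in a fixed order and chooses the first project that someone claims to support, or a fixed project if there is none. It verifies nobody.
- *Sample$(s)$* selects each agent independently with probability $s$, asks the selected agents for their types, and inspects all of them. It chooses a project with the most selected supporters.

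Both are OSP. In the first, a truthful agent who is asked obtains her highest possible utility. In the second, a liar has utility at most $1-F\le0$. A publicly drawn mixture of these mechanisms is OSP as well.

For $a\in(0,1]$, let $U=\ln(1/a)$ and $s(u)=a\sqrt{1+U}\,e^{-u}$. Note that $s(u)\le1$ for $u\ge0$. The mechanism $\mathcal M_a$ runs:

- Sample$(s(\ell))$ with probability $p_\ell=ae^\ell/(6(\ell+1)^2)$, for $\ell=0,\dots,\lfloor U\rfloor$;
- Sample$(s(U))$ with probability $1/3$;
- Dictator with the remaining probability.

Since $\sum_\ell p_\ell\le\pi^2/36<1/3$, Dictator has probability at least $1/3$. Moreover,
$$\operatorname{ver}(\mathcal M_a)=\Big(\sum_\ell p_\ell\, s(\ell)+\frac{s(U)}3\Big)n\le a^2\sqrt{1+U}\;n.\tag{11}$$

**Lemma 9.** *There is an absolute constant $c_0>0$ such that $\mathcal M_a$ is $c_0a$-approximate for all $a\in(0,1]$, $m$ and $n$.*

*Proof.* Let $w_j$ be the number of supporters of project $j$, and let $r=\max_jw_j$. We may assume $r\ge1$. If $ar<5$, Dictator contributes expected welfare at least $1/3\ge ar/15$. So assume $ar\ge5$.

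Fix an absolute constant $\kappa>0$ such that
$$\ln(1/\kappa)\ge16+2\ln(v^2+6v-6)+\ln(4v)-v\qquad\text{for all }v\ge1.\tag{12}$$
This is possible because the right side is bounded above. Put $R_\ell=\kappa r(\ell+1)^2e^{-\ell}$.

Suppose that, for some integer $0\le\ell\le U$, Sample$(s(\ell))$ chooses a project with more than $R_\ell$ supporters with probability at least $1/4$. Then the expected welfare is at least $p_\ell R_\ell/4=\kappa ar/24$. Assume from now on that there is no such $\ell$. We show that Sample$(s(U))$ then performs well.

Let $T_j(k,s)=\Pr[\operatorname{Bin}(w_j,s)\ge k]$. For $k\ge1$ and $\phi\in[0,1]$,
$$k\,T_j(k,s)\le w_js\,T_j(k-1,s),\qquad T_j(k,\phi s)\ge\phi^k\,T_j(k,s).\tag{13}$$
For the first inequality, assume $w_j\geq 1$ and let $X\sim\operatorname{Bin}(w_j,s)$. Then $k\Pr[X\ge k]\le E[X\mathbf 1[X\ge k]]=w_js\Pr[\operatorname{Bin}(w_j-1,s)\ge k-1]$. For the second, retain each selected supporter with probability $\phi$, and note that the first $k$ all survive with probability $\phi^k$.

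Let $b=\lfloor r\,s(0)\rfloor$. For integers $1\le k\le b$, define
$$v_k=\frac{b+1}{k+1}\ge1,\qquad u_k=v_k^2+6v_k-7\ge0.$$
Call $k$ *attainable* if, at sampling rate $s(u_k)$, the probability that some project has at least $k$ selected supporters is at least $1/2$. A binomial variable is at least the floor of its mean with probability at least $1/2$ [Kaas and Buhrman, 1980]. Since $u_b=0$, the value $b$ is attainable.

*Claim. If $k$ is attainable and $u_k\le U$, then some integer $k'$ with $ar/5\le k'<k$ is attainable.*

Write $v=v_k$, $u=u_k$ and $\ell=\lfloor u\rfloor$. From $v^2\le u+1\le U+1$ we get $k+1\ge r\,s(0)/\sqrt{1+U}=ar$. Set
$$d=\Big\lceil\frac{k+1}{v+1}\Big\rceil,\qquad k'=k-d,\qquad y=\frac d{k'+1}.$$
Then $k>k'\ge k/2-1\ge(ar-3)/2\ge ar/5\ge1$. The definition of $d$ gives $dv\ge k'+1$ and $(d-1)v<k'+2$. Consequently,
$$\frac1v\le y\le\frac1{k'}+\frac2v,\qquad v_{k'}=(1+y)v\le4v.\tag{14}$$

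Let $G=\ln\big((k'+1)/(R_\ell\,s(\ell))\big)$. We have $R_\ell\,s(\ell)\le\kappa(b+1)(u+1)^2e^{2-2u}$. By (14) and (12),
$$G\ge\ln(1/\kappa)+2u-2-2\ln(u+1)-\ln(4v)\ge2v^2+11v.$$
Using (14) again,
$$\frac{dG}{k'}=y\Big(1+\frac1{k'}\Big)G\ge y\,(2v^2+v^2y+9v)=u_{k'}-u+3vy\ge u_{k'}-\ell+2.\tag{15}$$

At rate $s(\ell)\ge s(u)$, the chosen project has at least $k$ selected supporters with probability at least $1/2$. By assumption, it has more than $R_\ell$ supporters in total with probability less than $1/4$. Hence
$$\sum_{j:\,w_j\le R_\ell}T_j(k,s(\ell))\ge\frac14.$$
Apply the first inequality in (13) $d$ times to each term, gaining a factor of at least $e^G$ each time. Then apply the second with $\phi=e^{\ell-u_{k'}}$. By (15),
$$\sum_jT_j\big(k',s(u_{k'})\big)\ge\tfrac14\,e^{dG-k'(u_{k'}-\ell)}\ge\tfrac14\,e^{2k'}\ge1.$$
Different projects have disjoint sets of supporters, so their sample counts are independent. Some count therefore reaches $k'$ with probability at least $1-1/e>1/2$. This proves the claim.

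Starting from $b$, apply the claim repeatedly. The values decrease, so we reach an attainable $k\ge ar/5$ with $u_k>U$. Thus Sample$(s(U))$ has welfare at least $ar/5$ with probability at least $1/2$, and contributes at least $ar/30$. The lemma holds with $c_0=\min\{\kappa/24,1/30\}$. ∎

*Proof of Theorem 6(b).* If $\alpha\le c_0$, use $\mathcal M_a$ with $a=\alpha/c_0$, and apply Lemma 9 and (11). Otherwise use Sample$(1)$, which is optimal and verifies $n\le\alpha^2n/c_0^2$ agents. ∎

## 5 Conclusions

For the two-type public project problem, the amount of verification needed for exact implementation is now known exactly. When $c$ and $n-c$ grow, its leading term is also known for every error probability below $1/2$. With enough projects, $\varepsilon$-OSP mechanisms need linear verification even to obtain a small constant fraction of the optimal welfare.

Two questions remain for project selection. Our hard instances have many projects and many indifferent agents, and we do not know the optimal trade-off for a given small $m$. Moreover, for OSP in expectation with $F=1$, Theorems 6(b) and 7 leave a gap of order $\sqrt{\log(2/\alpha)}$ in the number of inspections.
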